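# L-convex functions on trees as cut functions, and a max-flow formula for minimum cost multiflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai introduced 2-separable L-convex functions on products of trees, and minimized them by a descent method that solves minimum cut problems at every step. We ask whether such a function is a cut function as a whole, and prove that it is. Encode a vertex of the tree by the orientation of all edges toward it, and extend the function multi-affinely to arbitrary orientations. The extension is a cut function, and a canonical retraction from orientations to vertices never increases its value. Hence one minimum cut, in a network without consistency constraints, gives a global minimizer. This unifies the known results for paths, for stars, and for linear costs. The result is sharp: apart from degenerate cases, any other function of the distance, and any label graph other than a tree, leads to an NP-hard problem. As an application, we express the optimal value of the minimum cost free multiflow problem by one single-commodity maximum flow. The formula contains both the Lovász–Cherkassky theorem and the Ford–Fulkerson theorem on flows over time.

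## 1 Introduction

A *2-separable convex function* (Hirai [9]) on the $n$-fold product of a tree $T$ with path metric $d$ is a function

$$
\omega(x)=\sum_i f_i(x_i)+\sum_{i\ne j} g_{ij}(d(x_i,x_j))+\sum_{i\ne j} h_{ij}(d(x_i,z_{ij})+d(x_j,w_{ij}))\qquad(x\in T^n). \tag{1.1}
$$

Here $f_i$ is convex along every path of $T$, the functions $g_{ij},h_{ij}$ are nondecreasing and convex, and $z_{ij},w_{ij}$ are vertices. The function is *2-separable L-convex* if, in addition, all breakpoints of $g_{ij},h_{ij}$ and all distances $d(z_{ij},w_{ij})$ are even. Functions of the latter kind occur as duals of minimum cost multiflow problems, and as relaxations of multiway cut and of convex multifacility location.

In three cases it is known that one minimum cut suffices to minimize such a function.

1. $T$ is a path. This goes back to Ishikawa [13], Hochbaum [12], and Ahuja–Hochbaum–Orlin [1].
2. All $g_{ij}$ are linear and the $h_{ij}$ are absent. The problem then splits into independent cut problems, one for each edge of $T$ (Picard–Ratliff [21], Kolen [19]; see also [4, 7]).
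3. $T$ is a star. The function is then a sum of basic $k$-submodular functions, for which Iwata, Wahlström, and Yoshida [15] gave a network.

For general trees, Hirai [9] showed that a 2-separable L-convex function falls under case 3 in a neighborhood of each point. His algorithm walks to a minimizer by unit steps, and builds new networks at each step. Later algorithms of this theory also proceed by local steps; see [10, 11]. A global method is available through the linear programming relaxation of Thapper and Živný [23], but that is not a network flow problem.

In this paper we ask whether these local networks are pieces of one global network. There is an evident obstacle. The natural encoding has a Boolean variable for each edge of $T$, telling on which side $x_i$ lies. On a path, arcs of infinite capacity keep these variables consistent. At a vertex of degree three, one must forbid $x_i$ to lie in two branches at once, and three pairwise exclusions cannot be expressed by arcs. Moreover, Iwamasa [14] showed that some $k$-submodular functions of two variables have no network in the encoding of [15].

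Our first result is that the consistency constraints can simply be omitted. We assign to every orientation of $T$ a vertex, its *center*. We prove that replacing each orientation by its center never increases the canonical extension of a 2-separable convex function (Theorem 2.5). Consequently every 2-separable L-convex function is minimized by one minimum cut on $n(|T|-1)+2$ nodes (Theorem 2.6). On a path the same holds for all sums of L-convex functions of two variables (Theorem 2.8).

We also determine how far the result extends. For a given tree and a given nondecreasing convex function of the distance, either the same construction works or the problem is NP-hard (Theorem 2.9). Unless P = NP, the only functions of the distance that are tractable on all trees are Hirai's even convex functions and the parity function (Theorem 2.10). Among graphs of diameter at least three, only trees are tractable for all even convex functions (Theorem 2.11).

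Our second result concerns multiflows. The theorem of Lovász [20] and Cherkassky [2] expresses the value of a maximum free multiflow by single-commodity flows. To our knowledge, no such expression was known in the presence of edge costs. We obtain one from a time-expanded network in which the flow remembers its origin during the first half of the time, and its destination during the second half (Theorem 3.1). For two terminals this is the theorem of Ford and Fulkerson [5].

These are representation theorems. We do not claim that one large cut computation is faster, on a sequential machine, than many small ones. In particular, the multiflow network has pseudo-polynomial size.

Section 2 treats functions on trees, and Section 3 treats multiflows.

**Notation.** We write $\mathbf Z_+$ for the nonnegative integers, and $z^+$ for $\max(z,0)$. A graph is identified with its vertex set when no confusion arises. The path between vertices $u,v$ of a tree is $[u,v]$. A *cut function* is a function of Boolean variables that equals, up to an additive constant, the capacity of the corresponding source–sink cut in a directed network with one node per variable. A quadratic polynomial whose quadratic coefficients are nonpositive is a cut function [8]. Indeed, $-\xi\eta=\xi(1-\eta)-\xi$, a term $\xi(1-\eta)$ is an arc, and linear terms are arcs at the source or the sink.

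## 2 Cut representation of L-convex functions

Section 2.1 recalls definitions from [9]. Section 2.2 introduces centers and the canonical extension. Section 2.3 states the representation theorems, and Section 2.4 shows that they are sharp. The longer proofs are collected in Section 2.5.

### 2.1 Preliminaries on L-convex functions

Let $T$ be a finite tree with at least two vertices, properly colored black and white. All functions are real-valued. A constraint that $x_i$ lie in a subtree can be imposed by a large multiple of the distance to that subtree.

If $d(u,v)$ is even, then $u\bullet v$ and $u\circ v$ both denote the middle vertex of $[u,v]$. Otherwise they denote the black and the white end of the middle edge. A function $f$ on $T^n$ is *(alternating) L-convex* if, with these operations applied componentwise,

$$
f(x)+f(y)\ge f(x\bullet y)+f(x\circ y)\qquad(x,y\in T^n). \tag{2.1}
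$$

For $h:\mathbf Z_+\to\mathbf R$, put $\kappa_h(0):=h(1)-h(0)$ and $\kappa_h(t):=h(t+1)-2h(t)+h(t-1)$ for $t\ge1$. Then

$$
h(s)=h(0)+\sum_{t\ge0}\kappa_h(t)\,(s-t)^+ . \tag{2.2}
$$

Thus $h$ is nondecreasing and convex exactly when $\kappa_h\ge0$. It is called *even* if $\kappa_h(t)=0$ for all odd $t$.

The function (1.1) is 2-separable L-convex when all $g_{ij},h_{ij}$ are even and $z_{ij},w_{ij}$ have the same color. In that case each of its terms is L-convex [9, Lemma 2.14 and Theorem 2.15].

### 2.2 Orientations and their centers

A *dart* is an ordered pair $e=uv$ of adjacent vertices, and $\bar e:=vu$. An *orientation* is a $\{0,1\}$-valued function $X$ on darts with $X(e)+X(\bar e)=1$. For $u\in T$, let $\phi(u)$ be the orientation in which every edge points toward $u$.

Let $\ell_X(u,v)$ be the sum of $X(e)$ over the darts $e$ of the directed path from $u$ to $v$. Then

$$
\ell_X(u,v)+\ell_X(v,u)=d(u,v). \tag{2.3}
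$$

**Definition 2.1.** An *$X$-tip* of a vertex $u$ is a vertex $q$ maximizing $\ell_X(u,q)$. The vertex $u$ is a *center* of $X$ if for every $w\in T$ there is an $X$-tip $q$ of $u$ with $u\in[w,q]$.

In words, from whichever side one arrives at a center, one can go on to a tip without turning back.

**Lemma 2.2.** *Let $X$ be an orientation.*

1. *$X$ has exactly one center $\rho(X)$, and it can be found in linear time. Moreover $\rho(\phi(u))=u$ for all $u\in T$.*
2. *If $q$ is an $X$-tip of $x$ and $x\in[p,q]$, then $\ell_X(p,q)\ge d(p,x)$ and $\ell_X(q,p)\le d(q,x)$.*

*Proof.* (1). For a dart $e=uv$, let $\alpha(e)$ be the maximum of $\ell_X(v,\cdot)$ over the side of $e$ that contains $v$. The maximum of $\ell_X(u,\cdot)$ is $X(e)+\alpha(e)$ on the side of $v$, and $\alpha(\bar e)$ on the side of $u$.

Call $e$ *heavy* if $X(e)+\alpha(e)-\alpha(\bar e)>0$, that is, if all tips of $u$ lie on the side of $v$. This integer and the corresponding integer for $\bar e$ add up to $1$. Hence exactly one of $e,\bar e$ is heavy, and there are $|T|-1$ heavy darts. At most one heavy dart leaves any vertex, and a vertex is a center exactly when none leaves it. So there is exactly one center.

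All values $\alpha(e)$ are computed by two passes over $T$. If $X=\phi(u)$, then $u$ is a tip of itself, and hence is the center.

(2). By (2.3), we have $\ell_X(p,q)=d(p,x)-\ell_X(x,p)+\ell_X(x,q)\ge d(p,x)$. Another use of (2.3) gives the second inequality. ∎

**Example 2.3.** Let $T$ be the path $0,1,\dots,N$, and let $x=\rho(X)$. Lemma 2.2 gives $\ell_X(0,N)\ge x$ and $\ell_X(N,0)\ge N-x$. Hence $\rho(X)$ is the number of edges directed forward, and $\phi\circ\rho$ sorts a 0–1 sequence.

Let $T$ be a star. If exactly one edge points to a leaf, then $\rho(X)$ is that leaf. Otherwise $\rho(X)$ is the hub. This is the normalization of cuts used in [15].

For a function $f$ on $T$, put

$$
\tilde f(X):=\sum_{u\in T}\Bigl(1-\sum_{v:\ uv\text{ a dart}}X(uv)\Bigr)f(u).
$$

This function is affine in $X$, and $\tilde f(\phi(u))=f(u)$. The affine functions of an orientation form a space of dimension $|T|$, so $\tilde f$ is the only affine function with this property.

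Now apply this in each variable. Every function $\omega$ on $T^n$ has a unique extension $\tilde\omega(X_1,\dots,X_n)$ that is affine in each $X_i$ and satisfies $\tilde\omega(\phi(x_1),\dots,\phi(x_n))=\omega(x)$. We call it the *canonical extension*. It depends linearly on $\omega$.

**Lemma 2.4.** *If $\omega$ is a sum of L-convex functions of at most two variables, then $\tilde\omega$ is a cut function of the variables $X_i(e)$, where $e$ runs over the darts with black head.*

*Proof.* Terms of one variable have affine extensions. Let $f$ be a term of two variables, and let $e=wb$ and $e'=w'b'$ be darts with black heads. The orientations $\phi(w)$ and $\phi(b)$ differ only on the edge of $e$, and similarly for $e'$. So the coefficient of $X(e)Y(e')$ in $\tilde f(X,Y)$ is

$$
f(b,b')+f(w,w')-f(b,w')-f(w,b').
$$

This is nonpositive by (2.1). ∎

Lemma 2.4 gives only a relaxation. Each variable has $2^{|T|-1}$ orientations, and only $|T|$ of them encode vertices. The question is whether the relaxation is exact.

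### 2.3 2-separable convex functions

The main theorem answers this question. It does not need evenness.

**Theorem 2.5 (Retraction).** *For every 2-separable convex function $\omega$ on $T^n$ and all orientations $X_1,\dots,X_n$,*

$$
\tilde\omega(X_1,\dots,X_n)\ \ge\ \omega(\rho(X_1),\dots,\rho(X_n)).
$$

This leads to the following algorithm.

**Single cut algorithm**

- **Input:** A 2-separable L-convex function $\omega$ on $T^n$ with $m$ terms.
- **Step 1:** Find a minimum cut $(X_1,\dots,X_n)$ in the network of $\tilde\omega$.
- **Step 2:** Output $(\rho(X_1),\dots,\rho(X_n))$.

**Theorem 2.6 (Single cut).** *The network has $n(|T|-1)+2$ nodes and $O(m|T|^2)$ arcs. The output is a minimizer of $\omega$, and every minimizer is the output for some minimum cut.*

*Proof.* The network is given by Lemma 2.4. We have $\min\tilde\omega\le\min\omega$ because $\tilde\omega$ extends $\omega$. By Theorem 2.5, equality holds and the output is optimal. If $x$ minimizes $\omega$, then $(\phi(x_i))_i$ is a minimum cut with output $x$. ∎

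The network is easy to describe. The number $(d(x,y)-t)^+$ counts the directed subpaths with $t+1$ darts of the path from $x$ to $y$. A directed path $(e_0,\dots,e_t)$ of $T$ is such a subpath exactly when $e_0$ points away from $x$ and $e_t$ points toward $y$. Hence the canonical extension of $(d(x,y)-t)^+$ is

$$
\Phi_t(X,Y):=\sum_{(e_0,\dots,e_t)}X(\bar e_0)\,Y(e_t), \tag{2.4}
$$

where the sum is over all directed paths of $T$ with $t+1$ darts. If $t$ is even, exactly one of $\bar e_0,e_t$ has a black head. Each summand is then one arc of the network.

**Remark 2.7.** For linear costs only $\Phi_0$ occurs. The network then splits along the edges of $T$, as in [19]. For the relaxation of multiway cut it is the union of the isolating cut networks.

More generally, the L-convex relaxation of any 2-separable convex function in [9] is solved by one cut. So the persistency and the 2-approximation for convex multifacility location [9, Theorems 2.10 and 2.16] need only one cut.

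Theorem 2.6 also gives a parallel algorithm. If the terms take polynomially bounded integer values, a minimizer can be found in randomized NC, since maximum flow with such capacities is in that class [16].

On a path, the special form (1.1) is unnecessary.

**Theorem 2.8.** *Let $T$ be a path. Then Theorems 2.5 and 2.6 hold for every sum $\omega$ of L-convex functions of at most two variables.*

These functions need not be submodular in the order of the path, so the construction of Schlesinger and Flach [22] does not apply to them. The path with three vertices is the case of binary bisubmodular functions, treated in [15]. Iwamasa's example [14] shows that Theorem 2.8 does not extend to all trees.

### 2.4 Sharpness

Fix a tree $T$ and a function $h:\mathbf Z_+\to\mathbf Q$, and consider the following problem.

**Loc$(T,h)$:** Given rational convex functions $f_i$ on $T$ and rationals $c_{ij}\ge0$, minimize $\sum_i f_i(x_i)+\sum_{i<j}c_{ij}\,h(d(x_i,x_j))$ over $T^n$.

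Thapper and Živný [23] proved a general dichotomy for finite-valued problems, whose tractable side is solved by linear programming. For Loc$(T,h)$ we locate the borderline explicitly, and show that one minimum cut covers the tractable side.

An orientation $O$ is *$h$-compatible* if $O(e_0)=O(e_t)$ for every directed path $(e_0,\dots,e_t)$ with $\kappa_h(t)\neq0$.

**Theorem 2.9.** *Let $h$ be nondecreasing and convex. If $T$ has an $h$-compatible orientation, then* Loc$(T,h)$ *is solved by one minimum cut on $n(|T|-1)+2$ nodes. Otherwise it is NP-hard.*

The orientation toward the black vertices is compatible with every even $h$. The forward orientation of a path is compatible with every $h$, which recovers Ishikawa's theorem [13].

In the next theorem nothing is assumed about $h$.

**Theorem 2.10.** *Suppose that $h$ is nondecreasing, convex and even, or that $h(s)=\alpha+\beta\,(s\bmod 2)$ with $\beta\ge0$. Then* Loc$(T,h)$ *is solved by one minimum cut for every tree $T$. For every other $h$, there is a tree $T$ with at most three leaves for which* Loc$(T,h)$ *is NP-hard.*

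Finally, trees cannot be replaced by other graphs. On a graph of diameter at most two, even functions of the distance are affine, so we disregard such graphs.

**Theorem 2.11.** *Let $\Gamma$ be a finite connected simple graph of diameter at least three that is not a tree. It is NP-hard to minimize over $\Gamma^n$ a nonnegative combination of terms $h(d(x_i,x_j))$ and $h(d(x_i,z))$, where $z\in\Gamma$ and $h(s)$ is $s$ or $(s-2)^+$.*

### 2.5 Proofs

#### 2.5.1 Proof of Theorem 2.5

The inequality is preserved by adding constants and by taking nonnegative combinations. By (2.2), it suffices to treat three kinds of terms. Let $X,Y$ be orientations, and put $x:=\rho(X)$ and $y:=\rho(Y)$.

*The term $(d(x,y)-t)^+$.* Its extension is $\Phi_t\ge0$, so we may assume $d(x,y)>t$. Choose an $X$-tip $p$ of $x$ with $x\in[y,p]$, and a $Y$-tip $q$ of $y$ with $y\in[x,q]$. Since $x\ne y$, the vertices $p,x,y,q$ lie on $[p,q]$ in this order. Lemma 2.2 (2) gives

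$$
\ell_X(p,q)\le d(p,x),\qquad \ell_Y(q,p)\le d(q,y).
$$

Let $e_1,\dots,e_N$ be the darts of the path from $p$ to $q$. All summands of (2.4) are nonnegative, so we may keep only those along this path:

$$
\begin{aligned}
\Phi_t(X,Y)&\ge\sum_{k=1}^{N-t}\bigl(1-X(e_k)\bigr)\bigl(1-Y(\bar e_{k+t})\bigr)
\ge\sum_{k=1}^{N-t}\bigl(1-X(e_k)-Y(\bar e_{k+t})\bigr)\\
&\ge N-t-\ell_X(p,q)-\ell_Y(q,p)\ \ge\ d(x,y)-t .
\end{aligned}
$$

For the other two kinds of terms we use the following fact.

(2.5) *For every $z\in T$, some directed path starting at $z$ has at least $d(z,x)$ darts $e$ with $X(e)=1$.*

To see this, take an $X$-tip $q$ of $x$ with $x\in[z,q]$, and apply Lemma 2.2 (2).

*A convex function $f$ on $T$.* Let $z$ minimize $f$. For a dart $e=uv$ pointing away from $z$, put $\gamma(e):=f(v)-f(u)$. These numbers are nonnegative, and nondecreasing along each path from $z$. By uniqueness of the extension,

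$$
\tilde f(X)=f(z)+\sum_{e\text{ away from }z}\gamma(e)X(e).
$$

Keep only the darts on the path of (2.5). Their contribution is at least the sum of $\gamma$ over the first $d(z,x)$ darts of that path. The path was chosen to pass through $x$, so this sum is $f(x)-f(z)$.

*The term $(d(x,z)+d(y,w)-t)^+$.* For $a,b\in\mathbf Z_+$ we have

$$
(a+b-t)^+=(a-t)^++(b-t)^++\#\{k\in\{1,\dots,t\}: a\ge k,\ b\ge t+1-k\}.
$$

Let $e$ run over the darts pointing away from $z$, and let $|e|$ be the distance from $z$ to the head of $e$. Define $e'$ and $|e'|$ in the same way for $w$. By the identity above, the canonical extension of the term is

$$
\Psi_t(X,Y)=\sum_{|e|>t}X(e)+\sum_{|e'|>t}Y(e')+\sum_{|e|+|e'|=t+1}X(e)Y(e').
$$

Take the paths given by (2.5) for $(X,z)$ and for $(Y,w)$. Let $\xi_k$ and $\eta_k$ be the values of $X$ and $Y$ on their $k$th darts, and let them be zero beyond the ends of the paths. Then

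$$
\Psi_t(X,Y)\ge\sum_{k>t}(\xi_k+\eta_k)+\sum_{k=1}^t(\xi_k+\eta_{t+1-k}-1)\ge d(x,z)+d(y,w)-t.
$$

Since also $\Psi_t\ge0$, the proof is complete. ∎

#### 2.5.2 Proof of Theorem 2.8

Identify $T$ with an interval of integers. L-convex functions of one variable are convex, and were treated above. So it suffices to prove $\tilde f(X,Y)\ge f(\rho(X),\rho(Y))$ for an L-convex function $f$ on $T^2$.

Divide each unit square by the diagonal from its (black, black) corner to its (white, white) corner. Let $\bar f$ interpolate $f$ linearly on the triangles. For two triangles with a common side, convexity across that side is inequality (2.1) for the two vertices off that side. Hence $\bar f$ is convex, as observed by Fujishige [6].

Translate the coordinates so that $(\rho(X),\rho(Y))=(0,0)$. By Example 2.3, the desired inequality holds with equality for affine $f$. After subtracting a supporting affine function, we may assume $\bar f\ge0=f(0,0)$.

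Direct all edges away from $0$. Let $\alpha_e\ge0$ be the increment of $f(\cdot,0)$ along $e$, and let $\beta_{e'}\ge0$ be the increment of $f(0,\cdot)$ along $e'$. Let $m_{ee'}$ be the mixed difference of $f$ on the square $e\times e'$. Then

$$
\tilde f(X,Y)=\sum_e\alpha_eX(e)+\sum_{e'}\beta_{e'}Y(e')+\sum_{e,e'}m_{ee'}X(e)Y(e').
$$

For the pairs with $m_{ee'}<0$, we will find numbers $s_{ee'},s'_{ee'}\ge0$ such that

$$
s_{ee'}+s'_{ee'}=-m_{ee'},\qquad \sum_{e'}s_{ee'}\le\alpha_e,\qquad\sum_{e}s'_{ee'}\le\beta_{e'}. \tag{2.6}
$$

For these pairs, $m_{ee'}X(e)Y(e')\ge-s_{ee'}X(e)-s'_{ee'}Y(e')$. Hence (2.6) gives $\tilde f(X,Y)\ge0$, as required.

On each triangle, let $D_1$ and $D_2$ be the partial derivatives of $\bar f$ with respect to $|x|$ and $|y|$. We describe the quadrant $x,y\ge0$; the others are its reflections. When a side of a triangle is crossed, the gradient jumps by a nonnegative multiple of the normal pointing into the new triangle. Hence $(D_1,D_2)$ jumps by nonnegative multiples of

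- $(1,0)$, $(1,1)$ or $(1,-1)$ as $x$ increases;
- $(0,1)$, $(1,1)$ or $(-1,1)$ as $y$ increases.

So $D_1-D_2$ is nondecreasing in $x$ and nonincreasing in $y$. Also $D_1+D_2$ is nondecreasing in both. Near the origin, $D_1+D_2$ is the derivative of $\bar f$ at the origin in direction $(1,1)$. Therefore $D_1+D_2\ge0$ on the whole quadrant.

Suppose $m_{ee'}<0$. By convexity, the diagonal of $e\times e'$ has slope $+1$. Let $\zeta_1$ and $\zeta_2$ be the values of $D_1-D_2$ below and above this diagonal, so that $\zeta_1-\zeta_2=-2m_{ee'}$. Put

$$
s_{ee'}:=\tfrac12\bigl(\zeta_1^+-\zeta_2^+\bigr),\qquad s'_{ee'}:=\tfrac12\bigl((-\zeta_2)^+-(-\zeta_1)^+\bigr).
$$

These numbers are nonnegative, and their sum is $-m_{ee'}$.

Fix $e$. On a triangle having $e\times\{0\}$ as a side, we have $D_1=\alpha_e$. Let $b$ be the value of $D_2$ there, so that $b\ge-\alpha_e$. Follow the vertical line through the midpoint of $e$ away from the axis. The function $(D_1-D_2)^+$ is nonincreasing along it. So the numbers $s_{ee'}$ on this side of the axis add up to at most $(\alpha_e-b)^+/2\le\alpha_e$.

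If the domain also extends to the other side of the axis, let $b'$ be the corresponding value there. Then $b'\ge-\alpha_e$, and $b+b'\ge0$ by convexity. Hence

$$
2\sum_{e'}s_{ee'}\le\max\{0,\ \alpha_e-b,\ \alpha_e-b',\ 2\alpha_e-b-b'\}\le2\alpha_e .
$$

Exchanging the two coordinates gives the bound for $s'$. This proves (2.6). ∎

#### 2.5.3 Proofs of Theorems 2.9, 2.10 and 2.11

We use a standard kind of reduction from maximum cut; compare [3]. Consider any of the problems in Section 2.4. In each of them, instances are closed under nonnegative combinations, and the terms $d(x_i,z)$ are allowed.

An ordered pair $Q=(u,u')$ of distinct vertices is *selectable* if, in some instance, the set of values of some variable over all optimal solutions is $\{u,u'\}$. Every dart is selectable, by the instance $d(x,u)+d(x,u')$.

Let $Q=(u,u')$ and $Q'=(v,v')$. A *link* between $Q$ and $Q'$ is a function $g$, obtained from an instance by minimizing over all variables but two, whose mixed difference

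$$
m_g(Q,Q'):=g(u,v)+g(u',v')-g(u,v')-g(u',v)
$$

is nonzero. The link is *repulsive* if $m_g(Q,Q')>0$.

**Lemma 2.12.** *Let $Q_0,Q_1,\dots,Q_l=Q_0$ be selectable pairs, with a link between each two consecutive pairs. If an odd number of these links are repulsive, then the problem is NP-hard.*

*Proof.* Using large coefficients of polynomial bit length, we can confine a variable to a selectable pair $(u,u')$. It then acts as a Boolean variable. Up to a constant, any linear term in this variable is a nonnegative multiple of $d(\cdot,u)$ or of $d(\cdot,u')$.

On Boolean variables $\xi,\eta$, a link equals $m_g\xi\eta$ plus an affine function. We scale it and correct its linear terms. A repulsive link then costs $1$ if $\xi=\eta$, and $0$ otherwise. Any other link costs $1$ if $\xi\ne\eta$, and $0$ otherwise.

Given a graph, take a variable on $Q_0$ for each vertex. Replace each edge by a chain of $l$ links through new variables on $Q_1,\dots,Q_{l-1}$. The minimum cost of a chain is $0$ if its ends differ, and $1$ if they agree. So an optimal solution gives a maximum cut. ∎

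In the next two proofs we write $m$ for $m_g$ with $g(x,y)=h(d(x,y))$.

*Proof of Theorem 2.9.* Let $O$ be $h$-compatible, and use the variables $X_i(e)$ with $O(e)=1$. If $\kappa_h(t)>0$, then each summand of (2.4) has the form $\xi(1-\eta)$. So the canonical extension of the objective function is a cut function, and Theorem 2.5 applies.

Suppose that no $h$-compatible orientation exists. Consider the equivalence relation on darts generated by $e_0\sim e_t$, for the directed paths $(e_0,\dots,e_t)$ with $t\ge1$ and $\kappa_h(t)>0$. It is invariant under reversal of darts. If no class contained a dart together with its reverse, we could choose one class from each pair of mutually reverse classes. This would give an $h$-compatible orientation.

Hence a chain of generating relations leads from some dart $e$ to $\bar e$. Each step of the chain is a link with $m=-\kappa_h(t)<0$. Replacing the last dart $\bar e$ by $e$ makes the last link repulsive. Now Lemma 2.12 applies. ∎

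*Proof of Theorem 2.10.* Even nondecreasing convex functions are covered by Theorem 2.6. Let $h(s)=\alpha+\beta(s\bmod2)$ with $\beta\geq 0$. Then a pair term depends only on the two colors, and it is smallest when they agree. Keeping the best black and the best white vertex for each variable leaves a minimum cut problem.

Now let $h$ be any other function. For $s\in\mathbf Z$, put $\theta(s):=h(|s+1|)-2h(|s|)+h(|s-1|)$. Then $\theta(-s)=\theta(s)$ and $\theta(0)=2\kappa_h(0)$, and $\theta(s)=\kappa_h(s)$ for $s\ge1$.

*Case 1: $\theta\ge0$.* Then $h$ is nondecreasing and convex but not even, so $\kappa_h(2r-1)>0$ for some $r\geq1$. Let $T$ consist of three legs of length $r$ with a common end. Let $e_1,e_2,e_3$ be the darts entering the leaves. A compatible orientation would satisfy $O(e_i)\ne O(e_j)$ for all $i\ne j$, which is impossible. So Theorem 2.9 applies.

*Case 2: $\theta(0)<0$.* For any dart $Q$ we have $m(Q,Q)=-\theta(0)>0$. So Lemma 2.12 applies with $l=1$.

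*Case 3: $\theta(0)\ge0$, and $\theta(t)<0$ for some $t\ge1$.* If $\theta(s)+\theta(s+1)=0$ for all $s\ge0$, then $h(s)=h(0)+\kappa_h(0)(s\bmod2)$, which was excluded. So fix $s\ge0$ with $\theta(s)+\theta(s+1)\ne0$.

Let $T$ be the path on the integers from $-t$ to $t(2s+1)+1$. Put $E_v:=(v,v+1)$ and $C_u:=(u-1,u+1)$.

Each $C_u$ with $u\ge1$ is selectable. Indeed, pin an auxiliary variable at $u-t$. This gives the term $h(|x-u+t|)$, which is strictly concave on $\{u-1,u,u+1\}$. Add a linear function that equalizes its values at $u\pm1$, and a large multiple of the distance to $[u-1,u+1]$.

We have $m(E_u,E_v)=-\theta(u-v)$ and $m(C_u,E_v)=-\theta(u-1-v)-\theta(u-v)$. So the sequence $E_v,\ C_{v+s+1},\ E_{v+2s+1}$ has two links, both with $m=-\theta(s)-\theta(s+1)$. Go from $E_0$ to $E_{t(2s+1)}$ by $t$ such double steps. Return by $2s+1$ steps from $E_v$ to $E_{v-t}$, each of which is repulsive. The number of repulsive links is odd, and Lemma 2.12 applies. ∎

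*Proof of Theorem 2.11.* A graph is *modular* if any three vertices have a median, that is, a vertex lying on a shortest path between each two of them. Karzanov [18] proved that if $\Gamma$ is not modular, then the problem is NP-hard already for $h(s)=s$.

So let $\Gamma$ be modular. It is bipartite, since an edge and a vertex equidistant from its ends have no median. It also contains a 4-cycle. Otherwise, take a vertex $w$ of a shortest cycle. A median of the two neighbors of $w$ on the cycle and the vertex opposite to $w$ would be a second common neighbor of those two neighbors.

Take a maximal complete bipartite subgraph whose two parts each have at least two vertices. It does not span $\Gamma$, since the diameter is at least three. So some vertex $p$ outside it is adjacent to a vertex $a$ in it. By maximality, $p$ is not adjacent to some vertex $a'$ in the part of $a$. Let $b,b'$ be two vertices of the other part. Then

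$$
d(p,a)=1,\qquad d(p,b)=d(p,b')=2,\qquad d(p,a')=3.
$$

Put $Q_0:=(a,p)$, $Q_1:=(b,a')$ and $Q_2:=(b',a')$. The function $(d-2)^+$ is a repulsive link between $Q_0$ and $Q_1$, and between $Q_2$ and $Q_0$.

It remains to find a repulsive link between $Q_1$ and $Q_2$. The sum of the distances to $a,a',b,b'$ is minimized exactly at these four vertices. So we can confine a variable $y$ to them. Identify $a,b',b,a'$ with $(0,0),(1,0),(0,1),(1,1)$, so that $d$ is the Hamming distance. For $x=(\xi,1)\in Q_1$ and $x'=(1,\eta)\in Q_2$, we have

$$
d(y,x)+d(y,x')+d(y,a)+(d(y,p)-2)^+=2+|y_1-\xi|+|y_2-\eta|+y_1y_2 .
$$

The minimum over $y$ is $2+\xi\eta$, which is a repulsive link. Now Lemma 2.12 applies. ∎

## 3 Minimum cost multiflow

Consider an undirected network with node set $V$, edge set $E$, and a set $S\subseteq V$ of at least two terminals. Each edge has a capacity $c(ij)\in\mathbf Z_+$ and a cost $a(ij)\in\mathbf Z_+$. A *multiflow* $f$ assigns nonnegative values to paths joining distinct terminals, so that the total value on each edge is at most its capacity. Let $v_f$ be its total value and $a_f$ its total cost. For a positive integer $\mu$, consider the following problem of Karzanov (see [17]).

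**(M)** Maximize $\mu v_f-a_f$ over all multiflows $f$.

For large $\mu$, the optimal solutions are the maximum multiflows of minimum cost.

We define a single-commodity directed network $\mathcal N_\mu$. Its nodes are the triples $(i,\tau,s)$, consisting of a node $i\in V$, a *time* $\tau\in\{1,\dots,\mu\}$, and a *label* $s\in S$. A time $\tau$ is *early* if $\tau\le\mu/2$, and *late* otherwise.

For each edge $ij$, taken in both directions, and each $\tau\le\mu-a(ij)$, there are arcs of capacity $c(ij)$ from $(i,\tau,s)$ to $(j,\tau+a(ij),s')$

- for all $s'=s$, if both times are early or both are late;
- for all $s'\ne s$, if the first time is early and the second is late.

Let $u$ be a terminal. At an early time, $(u,\tau,s)$ is a source if $u=s$, and a sink otherwise. At a late time, it is a sink if $u=s$, and a source otherwise. Thus the label records the origin of the flow at early times, and its destination at late times.

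The result of this section is the following formula.

**Theorem 3.1.** *The optimal value of* (M) *is one half of the maximum value of a flow from the sources to the sinks of $\mathcal N_\mu$.*

Section 3.1 recalls the dual of (M), and Section 3.2 derives Theorem 3.1 from it. Section 3.3 discusses special cases and variants.

### 3.1 Duality

Let $T$ be the tree formed by $|S|$ legs of length $\mu$ with a common end, the hub. Let $z_s$ be the leaf of the leg belonging to $s\in S$.

**Proposition 3.2** ([17]; see [9, Proposition 3.15]). *Twice the optimal value of* (M) *is the minimum of*

$$
\sum_{ij\in E}c(ij)\,\bigl(d(x_i,x_j)-2a(ij)\bigr)^+ \tag{3.1}
$$

*over all $x\in T^V$ with $x_s=z_s$ for $s\in S$.*

The statement in [9] uses the half-integral points of a star with unbounded legs. We have doubled all lengths and cut the legs at the positions of the terminals. Moving a point back to such a position increases no distance.

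### 3.2 Labeled time-expanded network

*Proof of Theorem 3.1.* By Theorem 2.5 and $\rho(\phi(z_s))=z_s$, the minimum of (3.1) equals the minimum of

$$
\sum_{ij\in E}c(ij)\,\Phi_{2a(ij)}(X_i,X_j) \tag{3.2}
$$

over all orientations $X_i$ $(i\in V)$ with $X_s=\phi(z_s)$ for $s\in S$. We show that (3.2) is the cut capacity of $\mathcal N_\mu$.

Color the hub white, and number the edges of each leg $1,\dots,\mu$ starting from the hub. The dart with black head points inward on even edges, and outward on odd edges. Put $L:=\lfloor\mu/2\rfloor$. Name the darts with black head on leg $s$ as follows:

- for $\tau\le L$, let $e(\tau,s)$ be the inward dart on edge $2(L-\tau+1)$;
- for $L<\tau\le\mu$, let $e(\tau,s)$ be the outward dart on edge $2(\tau-L)-1$.

On the path from $z_s$ to another leaf $z_{s'}$, every second dart has a black head. These darts are, in order,

$$
e(1,s),\ \dots,\ e(L,s),\ e(L+1,s'),\ \dots,\ e(\mu,s').
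$$

Write $e\to_a e'$ if $e$ and $e'$ have black heads and are the first and the last dart of a directed path with $2a+1$ darts. Then $e(\tau,s)\to_a e(\tau',s')$ holds exactly when $\tau'=\tau+a$ and the labels $s,s'$ obey the rule in the definition of $\mathcal N_\mu$.

In (2.4), pair each directed path with its reverse. This gives

$$
\Phi_{2a}(X,Y)=\sum_{e\to_a e'}\Bigl[(1-X(e))\,Y(e')+(1-Y(e))\,X(e')\Bigr].
$$

So (3.2) is the total capacity of the arcs of $\mathcal N_\mu$ that leave the set

$$
\{(i,\tau,s): X_i(e(\tau,s))=0\}.
$$

For a terminal $u$, the node $(u,\tau,s)$ belongs to this set exactly when $e(\tau,s)$ points away from $z_u$, that is, when the node is a source. The other nodes are unrestricted. Hence the minimum of (3.2) is the minimum capacity of a cut separating the sources from the sinks. The theorem follows from Proposition 3.2 and the max-flow min-cut theorem. ∎

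The proof also shows that the centers of the orientations given by a minimum cut form an optimal solution of (3.1). For positive costs, one circulation computation turns such a solution into a half-integral optimal multiflow [17], [9, Section 3.3].

### 3.3 Additional results and remarks

#### 3.3.1 Lovász–Cherkassky theorem and flows over time

Let $a=0$ and $\mu=1$. Then $\mathcal N_\mu$ consists of one copy of the network for each terminal $s$, with sink $s$ and sources $S\setminus\{s\}$. Theorem 3.1 becomes the Lovász–Cherkassky formula.

Let $|S|=2$. Then $\mathcal N_\mu$ consists of two copies of the ordinary time-expanded network, one for each direction. Theorem 3.1 becomes the Ford–Fulkerson formula [5] for a maximum flow over time in an undirected network.

The exchange of labels at half time is essential. Join three terminals to a common node by edges of capacity $1$ and costs $0,0,1$, and let $\mu=2$. The value of (M) is $2$, and the maximum flow in $\mathcal N_2$ has value $4$. If the label recorded the origin at all times, the maximum flow would have value $5$.

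#### 3.3.2 Node demands and node capacities

The dual of the node-demand problem of [9] is also the minimization of a 2-separable L-convex function on a subdivided star [9, Proposition 3.6 and Lemma 3.13]. So Theorem 2.6 gives an optimal potential by one minimum cut.

Node capacities behave differently. In the $k$-submodular relaxation of node multiway cut [15], a node of degree three contributes a multiple of

$$
\operatorname{diam}(x,y,z):=\max\{d(x,y),d(y,z),d(z,x)\}.
$$

This function has no network, whatever encoding and retraction are used. The statement below follows Iwamasa's general notion of representability [14]. It covers networks with auxiliary nodes, since minimizing over those nodes leaves a submodular function.

**Proposition 3.3.** *Let $T$ have a vertex of degree at least three. Let $U$ be a finite set, and let $\sigma:T\to2^U$ and $\pi:2^U\to T$ satisfy $\pi\circ\sigma=\mathrm{id}$. Then no submodular function $F:(2^U)^3\to\mathbf R\cup\{\infty\}$ satisfies, for all arguments,*

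$$
F(\sigma(x),\sigma(y),\sigma(z))=\operatorname{diam}(x,y,z),\qquad F(Z_1,Z_2,Z_3)\ge\operatorname{diam}(\pi(Z_1),\pi(Z_2),\pi(Z_3)).
$$

*Proof.* Suppose that $F$ exists. Let $u_1,u_2,u_3$ be distinct neighbors of one vertex, and put $A_k:=\sigma(u_k)$ and $A:=(A_1,A_2,A_3)$. The union or intersection of a triple with a set is taken in each component.

A *type* is a nonempty proper subset $I$ of $\{1,2,3\}$. Let $R_I$ be the set of elements that lie in $A_k$ exactly for $k\in I$. For an upward closed family $\mathcal I$ of types, put

$$
C_{\mathcal I}:=(A_1\cap A_2\cap A_3)\cup\bigcup_{I\in\mathcal I}R_I.
$$

Each such set $C$ is generated from $A_1,A_2,A_3$ by unions and intersections. Since $F\ge0$ and $F(A_k,A_k,A_k)=0$, submodularity gives $F(C,C,C)=0$. Hence every triple $Z$ satisfies

$$
F(Z)\ge F(Z\cap C)+F(Z\cup C). \tag{3.3}
$$

A *step of type $I$* joins $C=C_{\mathcal I}$ and $C\cup R_I$, where $I\notin\mathcal I$ and both $\mathcal I$ and $\mathcal I\cup\{I\}$ are upward closed. Associate with this step the triple $Z_C:=(A\cap R_I)\cup C$.

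For two steps of the same type, we have $Z_{C'}=(Z_C\cup C')\cap(C'\cup R_I)$. Two uses of (3.3) give $F(Z_{C'})\le F(Z_C)$. By symmetry, $\lambda_I:=F(Z_C)$ depends only on $I$. Both $C$ and $C\cup R_I$ are components of $Z_C$, so

$$
\lambda_I\ge d(\pi(C),\pi(C\cup R_I)).
$$

One can pass from $A_k$ down to $A_k\cap A_l$, and then up to $A_l$, by one step of each type that contains exactly one of $k,l$. So the numbers $\lambda_I$ of these types add up to at least $d(u_k,u_l)=2$. Each type occurs in this way for two of the three pairs $\{k,l\}$. Hence $\sum_I\lambda_I\ge3$.

On the other hand, go from $C_0=A_1\cap A_2\cap A_3$ to $C_6=A_1\cup A_2\cup A_3$ by six steps, one of each type. If the $j$th step has type $I$, then (3.3) gives

$$
F(A\cup C_{j-1})\ge\lambda_I+F(A\cup C_j).
$$

Summing these inequalities, we get $2=F(A)\ge\sum_I\lambda_I\ge3$, a contradiction. ∎

## References

[1] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin, A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem, *Algorithmica* 39 (2004).

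[2] B. V. Cherkassky, A solution of a problem on multicommodity flows in a network, *Ekonomika i Matematicheskie Metody* 13 (1977).

[3] D. A. Cohen, M. C. Cooper, P. G. Jeavons, and A. A. Krokhin, The complexity of soft constraint satisfaction, *Artificial Intelligence* 170 (2006).

[4] P. Felzenszwalb, G. Pap, É. Tardos, and R. Zabih, Globally optimal pixel labeling algorithms for tree metrics, *CVPR* 2010.

[5] L. R. Ford and D. R. Fulkerson, Constructing maximal dynamic flows from static flows, *Operations Research* 6 (1958).

[6] S. Fujishige, Bisubmodular polyhedra, simplicial divisions, and discrete convexity, *Discrete Optimization* 12 (2014).

[7] I. Gridchyn and V. Kolmogorov, Potts model, parametric maxflow and $k$-submodular functions, *ICCV* 2013; arXiv:1310.1771.

[8] P. L. Hammer (Ivănescu), Some network flow problems solved with pseudo-Boolean programming, *Operations Research* 13 (1965).

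[9] H. Hirai, L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem, *Discrete Optimization* 18 (2015); arXiv:1411.4444.

[10] H. Hirai, Discrete convex functions on graphs and their algorithmic applications, arXiv:1706.09106.

[11] H. Hirai and M. Ikeda, A cost-scaling algorithm for minimum-cost node-capacitated multiflow problem, arXiv:1909.01599.

[12] D. S. Hochbaum, Solving integer programs over monotone inequalities in three variables: a framework for half integrality and good approximations, *European Journal of Operational Research* 140 (2002).

[13] H. Ishikawa, Exact optimization for Markov random fields with convex priors, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25 (2003).

[14] Y. Iwamasa, On a general framework for network representability in discrete optimization, *Journal of Combinatorial Optimization* 36 (2018).

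[15] Y. Iwata, M. Wahlström, and Y. Yoshida, Half-integrality, LP-branching, and FPT algorithms, *SIAM Journal on Computing* 45 (2016).

[16] R. M. Karp, E. Upfal, and A. Wigderson, Constructing a perfect matching is in random NC, *Combinatorica* 6 (1986).

[17] A. V. Karzanov, Minimum cost multiflows in undirected networks, *Mathematical Programming* 66 (1994).

[18] A. V. Karzanov, Minimum 0-extensions of graph metrics, *European Journal of Combinatorics* 19 (1998).

[19] A. W. J. Kolen, *Tree Network and Planar Rectilinear Location Theory*, CWI Tract 25, 1986.

[20] L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Mathematica Academiae Scientiarum Hungaricae* 28 (1976).

[21] J.-C. Picard and H. D. Ratliff, A cut approach to the rectilinear distance facility location problem, *Operations Research* 26 (1978).

[22] D. Schlesinger and B. Flach, Transforming an arbitrary minsum problem into a binary one, Technical Report TUD-FI06-01, TU Dresden, 2006.

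[23] J. Thapper and S. Živný, The complexity of finite-valued CSPs, *Journal of the ACM* 63 (2016).
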